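# Convergence and Terminal Chattering of Legendre Pseudospectral Controls for a Class of Bang-Bang Problems

Claude

*Autonomous unpublished manuscript*

Abstract— **We study the Legendre pseudospectral (PS) discretization of optimal control problems for single-input feedback linearizable systems of order $r$. The only path constraint is a bound on the control, and the cost depends only on the state. The optimal control is assumed to be unique and bang-bang, with $s\ge1$ switches, and to satisfy first-order nondegeneracy conditions. The convergence theorem of Kang, Gong and Ross assumes that the computed controls are bounded and converge uniformly away from the switches. We prove that they do if the switching function is nonzero at both endpoints, or if the final value of the last state is free and $s=r-1$. If that value is free and $s\ge r$, the switches can make the computed control chatter near the final time, where the optimal control is constant. We determine the pattern of this chattering and give an asymptotic formula for the number of affected nodes, which is $O(N^{1/3})$. For linear problems without terminal constraints, under a rational independence condition on the switching times, this order is attained on a set of $N$ of positive density. For an explicit harmonic oscillator problem the number is asymptotic to $(N/(32\pi))^{1/3}$, and the interpolated controls are unbounded.**

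## I. INTRODUCTION

Pseudospectral (PS) methods are among the standard tools of computational optimal control. The Legendre PS method [7] represents the state by polynomials of degree $N$ and imposes the dynamics and the constraints at the Legendre-Gauss-Lobatto (LGL) nodes. It is often applied to problems with bang-bang solutions. One then expects errors near the switches and an accurate control everywhere else.

In the existing theory this expectation is a hypothesis. For feedback linearizable systems, convergence is proved in [10] for continuous controls and by Kang, Gong and Ross [13] for discontinuous ones. Assumption 3 of [13] requires the derivative of the last computed state to be uniformly bounded and to converge uniformly away from finitely many interior points. In [12], assumptions of this kind are removed by adding regularizing constraints to the discrete problem, for trajectories that are smoother than bang-bang ones. The rates for Gauss collocation in [11] require a strongly convex Hamiltonian. The methods of [14], [2] treat discontinuities by dividing the time interval.

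It is also known that the LGL costate equations have a null space [9]. The resulting costate oscillations have been observed numerically on smooth problems, and they are largest near the endpoints [1]. Modified LGL schemes without this null space are studied in [1], [16]. To our knowledge, it has not been determined whether the hypothesis of [13] holds for bang-bang problems.

This paper answers that question for a class of nonlinear problems of order $r$ with a bounded control, no other path constraint, and a unique nondegenerate bang-bang solution with $s\ge1$ switches (Assumptions 1-2). The answer depends on the terminal conditions and on the number of switches.

* The hypothesis holds if the switching function is nonzero at the final time. It also holds if $x_r(1)$ is free and $s=r-1$. No second-order condition is needed (Theorem 1).
* If $x_r(1)$ is free and $s\ge r$, the computed control can take the wrong bound at every second node of a terminal layer. The number of these nodes is $O(N^{1/3})$ and is given asymptotically by the behavior of the control at the switches (Theorem 2).
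* For linear problems of this type without terminal constraints, the hypothesis fails under a rational independence condition on the switching times (Theorem 3). For an explicit oscillator problem it fails along every subsequence (Theorem 4).

The mechanism can be described informally. The polynomial $\dot x_r^N$ has degree at most $N-r$, so $r$ alternating sums of its nodal values must vanish. Each switch leaves a residue of order one in these sums, and cancelling it near the switch typically costs about $N^{-2}$. Reversing the control at the $k$-th node from the end changes the sums by about $\sqrt{k/N}$. If the switching function vanishes at the final time, this costs only about $k^3/N^4$. Hence about $N^{1/3}$ terminal nodes can cancel the residue at the lower cost $N^{-8/3}$.

Two ingredients come from earlier work. The simplest of the alternating identities appears in [1], [16]. Measuring control errors by the linear growth of the switching function is standard for Euler discretizations (see [3]).

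## II. THE PROBLEM AND ITS DISCRETIZATION

**Problem B:** Minimize

$$J=\int_{-1}^1F(x(t))\,dt+E(x(1)) \tag{1}$$

subject to

$$\dot x_i=x_{i+1},\quad 1\le i<r,\qquad \dot x_r=f(x)+g(x)u, \tag{2}$$

$$|u(t)|\le1,\qquad x(-1)=x^0,\qquad e(x(1))=0. \tag{3}$$

Here $x\in\mathbb R^r$, $u\in\mathbb R$, and $e$ has $N_e\ge0$ components. All data are $C^2$, the functions $f$ and $g$ are globally Lipschitz, and $g>0$.

**Assumption 1:** Problem B has a unique optimal solution $(x^*,u^*)$. The control takes the values $\pm1$ and switches at $-1<\tau_1<\dots<\tau_s<1$, where $s\ge1$. The derivative of $e(x(1))$ with respect to the switching times has rank $N_e$.

With $p_0=0$ and $\mu\ge0$, the minimum principle along $x^*$ reads

$$-\dot p_i=p_{i-1}+\mu\,\partial_iF+p_r(\partial_if+u^*\partial_ig),\qquad p_i(1)=\partial_i(\mu E+\nu\cdot e),\qquad p_ru^*\le0. \tag{4}$$

Every solution has $p_r(\tau_j)=0$, and the derivative of $\mu J+\nu\cdot e(x(1))$ with respect to $\tau_j$ is $\pm2gp_r(\tau_j)$. By the rank condition, the solutions $(\mu,\nu,p)$ of (4) are therefore the nonnegative multiples of one solution $(1,\nu^*,p^*)$. The *switching function* is $\sigma=p_r^*$. It is $C^1$ because $\sigma u^*=-|\sigma|$.

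**Assumption 2:** The only zeros of $\sigma$ in $[-1,1)$ are the $\tau_j$, and all its zeros in $[-1,1]$ are simple.

**Definition 1:** The value $x_r(1)$ is called *free* if $E$ and $e$ do not depend on $x_r$. In this case $\sigma(1)=0$.

Assumptions 1-2 are in force throughout. Let $\mathcal P_n$ be the space of polynomials of degree at most $n$, and let $L_N$ be the Legendre polynomial of degree $N$. The LGL nodes are the zeros of $(1-t^2)\dot L_N$. We number them **from the right**, so that $1=t_0>t_1>\dots>t_N=-1$. The weights are $w_k=2/(N(N+1)L_N(t_k)^2)$. Fix any sequence $\delta_N\ge0$ that tends to zero, and put $\rho=1+\delta_N$.

**Problem $\mathrm B^N$:** Find $x_1^N\in\mathcal P_N$ and $u_0,\dots,u_N$ that, with $x_{i+1}^N=\dot x_i^N$ for $i<r$, minimize $\sum_kw_kF(x^N(t_k))+E(x^N(1))$ subject to

$$\dot x_r^N(t_k)=f(x^N(t_k))+g(x^N(t_k))u_k,\qquad |u_k|\le\rho,\qquad 0\le k\le N, \tag{5}$$

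$$\|x^N(-1)-x^0\|_\infty\le\delta_N,\qquad \|e(x^N(1))\|_\infty\le\delta_N. \tag{6}$$

For $\delta_N=(N-r)^{-1/4}$ this is the discretization of [13], written without the differentiation matrix. For $\delta_N=0$ it is the unrelaxed method. As in [13], the interpolated control is

$$u^N=(\dot x_r^N-f(x^N))/g(x^N). \tag{7}$$

**Definition 2:** A sequence of discrete optimal solutions has *Property U* if $u^N$ is uniformly bounded and, for every $\epsilon>0$, converges to $u^*$ uniformly on $I_\epsilon=[-1,1]\setminus\bigcup_j(\tau_j-\epsilon,\tau_j+\epsilon)$.

The states always converge (Lemma 3), so Property U is equivalent here to Assumption 3 of [13].

The letters $c,C$ denote positive constants independent of $N$, and $N$ is taken sufficiently large. We write $\|\cdot\|$ for the maximum norm, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the $L^1$ and $L^2$ norms, and $\mathcal I_N$ for interpolation at the nodes. The discrete inner product is $\langle a,b\rangle_N=\sum_kw_ka(t_k)b(t_k)$, with norm $\|\cdot\|_N$. Define

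$$\gamma_k=(-1)^k\sqrt{Nw_k},\qquad \ell=\sqrt{(N+1)/2}\;L_N,\qquad \omega(t)=\int_1^t\ell .$$

By Legendre's equation, $\omega$ vanishes at the nodes. If $\phi_k$ denotes the Lagrange basis, then

$$\ell(t_k)=1/\gamma_k,\qquad \phi_k(t)=\frac{\gamma_k\,\omega(t)}{t-t_k},\qquad \sum_k\gamma_kR(t_k)=N\langle\ell,R\rangle_N. \tag{8}$$

The next lemma collects known results. Part (a) is standard [5], [15], part (b) follows from the $L^2$ and $H^1$ estimates of [4], and the first inequality in (c) is due to Fejér [8]. The rest follows from the classical inequalities and asymptotic formulas in [15, Secs. 7.3, 7.33, 8.1, 8.9, 8.21].

**Lemma 1:** Write $t_k=\cos\theta_k$.

(a) LGL quadrature is exact on $\mathcal P_{2N-1}$ and converges for Riemann integrable functions. Also $\|\ell\|_N^2=(2+1/N)\|\ell\|_2^2$, and $\|P\|_2\le\|P\|_N$ on $\mathcal P_N$.

(b) For $R\in H^1$, $\ N\|R-\mathcal I_NR\|_2+\sqrt N\,\|R-\mathcal I_NR\|\le C\|R\|_{H^1}$.

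(c) On $[-1,1]$, $\ \sum_k\phi_k^2\le1$, $\ |\omega|\le C/N$, and $|\int_1^t\omega|\le C/N^2$.

(d) The numbers $|\gamma_k|=|\gamma_{N-k}|$ increase for $k\le N/2$. Uniformly in $k$, we have $N\theta_k=k\pi+O(1)$, $\ \gamma_k^2\asymp\sin\theta_k+1/N$, and $t_k-t_{k+1}\asymp w_k$. As $\min(k,N-k)\to\infty$, we have $\gamma_k^2\sim\pi\sin\theta_k$ and $\max_{[t_{k+1},t_k]}|\omega|\asymp|\gamma_k|/N$.

(e) For $t_k$ in a compact subset of $(-1,1)$,
$$(N+\tfrac12)\theta_k=(k+\tfrac14)\pi+O(N^{-1}),\qquad (N+\tfrac12)w_k=\pi\sin\theta_k+O(N^{-2}).$$

**Lemma 2:** The sums $S_k=\gamma_0+\dots+\gamma_k$ are uniformly bounded, and $S_k=\gamma_k/2+o(1)$ for $t_k$ in a compact subset of $(-1,1)$. For $R$ of bounded variation,

$$\Big|\sum_k\gamma_kR(t_k)\Big|\le C\operatorname{Var}R. \tag{9}$$

If $R$ is absolutely continuous and $G$ has bounded variation, then

$$\Big|\sum_k\gamma_kR(t_k)\Big|\le C\|\dot R-G\|_1+CN^{-1}\operatorname{Var}G. \tag{10}$$

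*Proof:* Boundedness follows from the monotonicity in Lemma 1(d). Next, $2S_k-\gamma_k=\gamma_0+\sum_{j<k}(\gamma_j+\gamma_{j+1})$. The moduli of the terms with $\theta_j<\epsilon$ telescope to $O(\sqrt\epsilon)$. By Lemma 1(e), the other terms are $O(1/N)$, and any two consecutive ones add up to $O(N^{-2})$. Letting $N\to\infty$ and then $\epsilon\to0$ gives the formula for $S_k$.

By (8), the left side of (9) vanishes on $\mathcal P_{N-1}$. In particular $S_N=0$, and summation by parts gives (9). For (10), subtract from $R$ a primitive of a best $L^1$ approximation to $G$ from $\mathcal P_{N-2}$. By Jackson's theorem [6], the error of that approximation is at most $CN^{-1}\operatorname{Var}G$. ∎

## III. EXISTENCE RESULTS

We first show, by a routine compactness argument, that discrete optimal solutions exist and that their states converge. We then describe their multipliers.

**Lemma 3:** Problem $\mathrm B^N$ has an optimal solution for all large $N$. For any sequence of optimal solutions, $x^N$ is bounded in $H^1$, $x^N\to x^*$ uniformly, and

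$$\sum_kw_k|u_k-u^*(t_k)|\to0. \tag{11}$$

*Proof:* Suppose that nodal vectors $(v_k)$ are bounded in $\|\cdot\|_N$. Testing with polynomials shows that their interpolants have the same weak limits as the measures with masses $w_kv_k$ at $t_k$.

Feasible points satisfy $|\dot x_r^N(t_k)|\le C(1+|x^N(t_k)|)$, so $\|\dot x^N\|_2\le C(1+\|x^N\|)$. Suppose that $\|x^N\|\to\infty$ along a sequence of feasible points with $N\to\infty$. Then $x^N/\|x^N\|$ has a uniform limit point $z\ne0$ with $z(-1)=0$ and $|\dot z|\le C|z|$, contrary to Gronwall's inequality. Hence the feasible sets are compact and uniformly bounded for large $N$. Every sequence of feasible points has a subsequence whose states converge uniformly, whose controls converge weakly, and whose costs converge, to those of a feasible solution of Problem B.

Now vary the switching times of $u^*$, average the control over a moving window of length $\epsilon$, and multiply it by $1-\epsilon$. By the rank condition and Brouwer's theorem, the switching times can be chosen so that $e(x(1))=0$ and so that they tend to the $\tau_j$ as $\epsilon\to0$. Approximate the resulting $x_1$ in $C^r$ by a polynomial with the same derivatives of order less than $r$ at $\pm1$. This gives a trajectory with $|u|<1$ that is feasible for all large $N$ and whose cost is arbitrarily close to the optimal cost.

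Thus discrete optimal solutions exist, and by uniqueness their only limit point is $(x^*,u^*)$. Finally, $|u_k-u^*(t_k)|\le1-u_ku^*(t_k)+2\delta_N$, so weak convergence implies (11). ∎

From now on we fix an arbitrary sequence of discrete optimal solutions.

**Lemma 4:** There are polynomials $\sigma_N$ and $q=q_0+\kappa t^r$, where $q_0\in\mathcal P_{r-1}$ and $\kappa$ depend on $N$, such that

$$\lambda_k:=\sigma_N(t_k)+q(t_k)/\gamma_k\quad\text{satisfies}\quad\lambda_ku_k=-\rho|\lambda_k|. \tag{12}$$

We have $\sigma_N\to\sigma$ uniformly, and $\sigma_N(1)=0$ if $x_r(1)$ is free. The polynomials $q$ are bounded and tend to zero at $\pm1,\tau_1,\dots,\tau_s$. Furthermore,

$$|\kappa|\le C(\|q\|+1/N)/N, \tag{13}$$

$$\dot\sigma_N=\dot\sigma+\sum_k\psi_k\frac{q(t_k)}{\gamma_k}\phi_k+o(1)\quad\text{uniformly, with }|\psi_k|\le C. \tag{14}$$

*Proof:* The Fritz John conditions give multipliers $\mu\ge0$, $\nu$ and $w_k\lambda_k$ for the cost, the terminal constraint and the dynamics. These do not all vanish, since otherwise the remaining multipliers would vanish too. Stationarity in $u_k$ gives $\lambda_ku_k=-\rho|\lambda_k|$. Put

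$$B_i(x,\lambda)=\mu\,\partial_iF(x)+\lambda\,\partial_if(x)-\rho|\lambda|\,\partial_ig(x),$$

and let $b_i\in\mathcal P_N$ interpolate $B_i(x^N(t_k),\lambda_k)$. Define $p_0=0$ and

$$p_i(t)=\partial_i(\mu E+\nu\cdot e)(x^N(1))+\int_t^1(p_{i-1}+b_i).$$

Stationarity in $x_1^N$ gives, for every $z\in\mathcal P_N$ divisible by $(1+t)^r$,

$$\langle\lambda,z^{(r)}\rangle_N=\sum_{i=1}^r\Big(\langle b_i,z^{(i-1)}\rangle_N+p_i(1)z^{(i-1)}(1)\Big). \tag{15}$$

With integrals in place of quadratures, the right side would equal $\int p_rz^{(r)}$. Let $\operatorname{Err}$ denote quadrature minus integral. Since $\deg p_r\le N+r$, we obtain

$$\langle\lambda-p_r,z^{(r)}\rangle_N=\operatorname{Err}(b_1z)-\operatorname{Err}(p_rz^{(r)}), \tag{16}$$

and each term on the right depends only on the coefficient of $t^{2N}$ in its argument.

Taking $\deg z<N$ shows that $\lambda-p_r$ is discretely orthogonal to $\mathcal P_{N-r-1}$. The orthogonal complement of that space has dimension $r+1$ and contains $\ell\mathcal P_r$. This proves (12) with $\sigma_N=p_r$. If $x_r(1)$ is free, then $p_r(1)=0$ by definition.

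Now take $z=(1+t)^N$. The left side of (16) is $\kappa\langle\ell,t^N\rangle_N\,N!/(N-r)!$. The coefficient of $t^{2N}$ in $p_rz^{(r)}$ is that in $b_1z$ multiplied by $(-1)^rN!^2/((N+r)!(N-r)!)$, a factor of modulus less than one. Since $|\operatorname{Err}(\ell t^N)|\le\langle\ell,t^N\rangle_N$ and $\|\ell\|_N\ge1$, it follows that

$$|\kappa|\le\frac2N|\langle b_1,\ell\rangle_N|=\frac2{N^2}\Big|\sum_k\gamma_kb_1(t_k)\Big|. \tag{17}$$

Normalize $\mu+|\nu|+\|\lambda\|_N=1$. The $p_i$ are then bounded in $H^1$. The polynomial $q$ is bounded because $\|\ell q\|_N^2=N^{-1}\sum_kq(t_k)^2\asymp\|q\|^2$. Pass to a subsequence along which $(\mu,\nu,p,q)$ converges uniformly to $(\bar\mu,\bar\nu,\bar p,\bar q)$. The nodal vectors $\ell q$ tend weakly to zero, and the controls converge strongly by (11). Hence $(\bar\mu,\bar\nu,\bar p)$ solves (4), so it equals $\bar\mu(1,\nu^*,p^*)$. Moreover,

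$$|\bar q(t)|\le\sqrt\pi\,(1-t^2)^{1/4}\,\bar\mu\,|\sigma(t)|.$$

Otherwise $\lambda_k$ would alternate in sign on a fixed interval, and $u_k$ would alternate between $\pm\rho$ there, contrary to (11). If $\bar\mu=0$, all the limits vanish, which contradicts the normalization. We may therefore renormalize to $\mu=1$. Then $p\to p^*$ uniformly, and the assertions about the limits of $q$ follow.

The functions $\hat b_i=B_i(x^N,\sigma_N)$ are bounded in $H^1$ and converge uniformly. At the nodes, $b_i(t_k)=\hat b_i(t_k)+O(|q(t_k)/\gamma_k|)$. Now (13) follows from (17) and (9), and (14) follows from $\dot\sigma_N=-p_{r-1}-b_r$ and Lemma 1(b). ∎

**Remark 1:** Below we use only the conclusions of Lemma 3 and the Fritz John conditions. The results therefore also apply to any sequence of local minimizers that converges as in Lemma 3.

## IV. CONVERGENCE RESULTS

Choose zeros $\tau_j^N\to\tau_j$ of $\sigma_N$. Let $\hat u$ be the right-continuous control obtained from $u^*$ by moving its switches to the $\tau_j^N$. Put

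$$\Delta(t)=\min_j|t-\tau_j^N|,\qquad \Pi(t)=\prod_j(t-\tau_j^N),\qquad m=-\hat u\sigma_N,$$

$$d_k=u_k-\rho\hat u(t_k),\qquad g_k=g(x^N(t_k)).$$

A node is called *defective* if $d_k\ne0$. We have $d_k=-\hat u(t_k)|d_k|$, and $\lambda_kd_k\le0$ by (12). Hence

$$\gamma_k^2\,m(t_k)\,|d_k|\le-\gamma_k\,q(t_k)\,d_k. \tag{18}$$

**Lemma 5:** Let $\zeta$ be one of the $\tau_j^N$, or let $\zeta=1$ if $x_r(1)$ is free. There is a fixed $h>0$ such that, for $|t-\zeta|\le h$,

$$\Big|\,m(t)-|\dot\sigma(\zeta)(t-\zeta)|\,\Big|\le\tfrac12|\dot\sigma(\zeta)(t-\zeta)|+C\big(q(\zeta)^2+\|q\|/N\big). \tag{19}$$

*Proof:* By (8), the sum in (14) equals $qG-\omega\tilde q$, where

$$G=\sum_k\frac{\psi_k}{\gamma_k}\phi_k,\qquad \tilde q(t)=\sum_k\psi_k\frac{q(t)-q(t_k)}{t-t_k}.$$

Since $\|G\|_2\le\|G\|_N\le C$, we have $|\int_\zeta^tqG|\le C(|q(\zeta)|+|t-\zeta|)\,|t-\zeta|^{1/2}$. The polynomial $\tilde q$ has degree less than $r$ and norm at most $CN\|q\|$. Integration by parts and Lemma 1(c) give $|\int_\zeta^t\omega\tilde q|\le C\|q\|/N$. Integrate (14) from $\zeta$, apply Young's inequality to $|q(\zeta)||t-\zeta|^{1/2}$, and take $h$ small. ∎

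We also take $h$ so small that the $2h$-neighborhoods of $\pm1,\tau_1,\dots,\tau_s$ are disjoint and $\dot\sigma\ne0$ within $2h$ of each zero of $\sigma$. Define

$$v=\dot x_r^N,\qquad \hat v=f(x^N)+\rho g(x^N)\hat u,\qquad M=\sum_k|\gamma_kd_k|,\qquad W=\sum_k\Delta(t_k)|\gamma_kd_k|.$$

**Lemma 6:** There is a function $R$, bounded in $H^1$ independently of $N$, such that

$$v-\hat v=(\mathcal I_NR-R)+O\Big(\frac1{1+N\Delta}\Big)+\sum_kg_kd_k\phi_k. \tag{20}$$

For every $P\in\mathcal P_{r-1}$,

$$\Sigma(P):=\sum_k\gamma_kP(t_k)g_kd_k=-\sum_k\gamma_kP(t_k)\hat v(t_k), \tag{21}$$

$$|\Sigma(P)|\le C\|P\|, \tag{22}$$

$$|\Sigma(P)|\le C\max_j|P(\tau_j^N)|+C\|P\|\,(1+M+W\log N)/N. \tag{23}$$

*Proof:* By (5), $v=\mathcal I_N\hat v+\sum_kg_kd_k\phi_k$. The function $\hat v$ is the sum of an $H^1$-bounded function $R$ and bounded multiples of the indicators $\chi_j$ of $[\tau_j^N,1]$. By (8) and Lemma 1(c),

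$$|\phi_k(t)|\le\min\Big(1,\frac{C|\gamma_k|}{N|t-t_k|}\Big),\qquad \|\phi_k\|_1\le\frac{C|\gamma_k|\log N}{N}. \tag{24}$$

Up to sign, $(\mathcal I_N\chi_j-\chi_j)(t)$ is the sum of $\phi_k(t)$ over the nodes on the other side of $\tau_j^N$ from $t$. Estimate the nearest term by (24), and the others by (8) and summation by parts. The result is at most $C/(1+N|t-\tau_j^N|)$, which proves (20).

Since $\deg(Pv)\le N-1$, we have $\sum_k\gamma_kP(t_k)v(t_k)=0$. This is (21), and (22) follows from (9).

For (23), subtract from $P$ its interpolant of degree less than $s$ at the $\tau_j^N$. By (9), this changes the right side of (21) by at most $C\max_j|P(\tau_j^N)|$. So we may assume that $P$ vanishes at these points, in which case $P\hat v$ is absolutely continuous. For any $P\in\mathcal P_{r-1}$ the chain rule gives, between the switches,

$$\frac d{dt}(P\hat v)=G+P\cdot(\partial_rf+\rho\hat u\,\partial_rg)(x^N)\cdot(v-\hat v),\qquad \operatorname{Var}G\le C\|P\|. \tag{25}$$

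Here $G$ is the expression for the derivative with $v$ replaced by $\hat v$. By (10),

$$|\Sigma(P)|\le C\|P\|\big(1/N+\|\Delta\cdot(v-\hat v)\|_1\big).$$

Since $\Delta(t)\le\Delta(t_k)+|t-t_k|$, (24) gives $\|\Delta\cdot\phi_k\|_1\le C|\gamma_k|(1+\Delta(t_k)\log N)/N$. Now (23) follows from (20) and Lemma 1(b). ∎

The defects near the final time are recorded by

$$T_N=\{k:\ t_k\ge1-h,\ u_k\ne\rho u^*(1)\},\qquad n_N=\#T_N.$$

**Lemma 7:** Suppose $x_r(1)$ is free and $s\ge r-1$. Then $\|q\|\le C/N$, $\ |q(1)|\le CN^{-5/3}$, $\ M\le C$, and $\sigma_N\to\sigma$ in $C^1$. Every defective node with $k\notin T_N$ satisfies $\Delta(t_k)\le C/N$. The set $T_N$ consists of the first $n_N$ even indices or the first $n_N$ odd indices, and $n_N\le CN^{1/3}$. At all these indices, except possibly the last, $u_k=-\rho u^*(1)$.

*Proof:* Every limit of $q$ has degree at most $r-1\le s$ and has $s+2$ zeros. Hence $\eta=\|q\|$ tends to zero. Suppose that $N\eta\to\infty$ along a subsequence. Then $|\kappa|\le C\eta/N$, and (22) gives

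$$-\sum_k\gamma_kq(t_k)g_kd_k\le C\eta. \tag{26}$$

The set $Z=\{\tau_1^N,\dots,\tau_s^N,1\}$ has at least $r$ points, so $|q(\zeta)|\ge c\eta$ for some $\zeta\in Z$. By (19), the term $q(t_k)/\gamma_k$ determines the sign of $\lambda_k$ whenever $|t_k-\zeta|$ is less than a small fixed multiple of $\eta$. The control alternates on this interval. Every second node there has $|d_k|=2\rho$ and contributes at least $c\eta\gamma_k^2=c\eta Nw_k$ to the left side of (26). Together these nodes contribute at least $cN\eta^2$.

By (18), a negative contribution requires $m(t_k)<0$. By (19) and the uniform convergence of $\sigma_N$, this happens only within $C\eta^2$ of $Z$, and there $m\ge-C\eta^2$. Thus

$$cN\eta^2-C\eta^2(1+N\eta^2)\le C\eta.$$

Dividing by $N\eta^2$ gives a contradiction. Hence $\|q\|\le C/N$.

By Lemma 1(c), the sum in (14) is now at most $CN^{-1}(\sum_k\gamma_k^{-2})^{1/2}\le C\sqrt{\log N/N}$. Therefore $\sigma_N\to\sigma$ in $C^1$, and $m(t)\ge c\min(\Delta(t),1-t)$. At a defective node, (18) gives $|\gamma_k|m(t_k)\le C/N$. If $t_k<1-h$, this first forces $\Delta(t_k)\le CN^{-1/2}$. Then $|\gamma_k|\asymp1$, so $\Delta(t_k)\le C/N$.

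For $t_k\ge1-h$, define

$$\Gamma_k^\pm=|\gamma_k|m(t_k)\mp u^*(1)q(t_k).$$

The number $-u^*(1)|\gamma_k|\lambda_k$ equals $\Gamma_k^+$ for even $k$ and $\Gamma_k^-$ for odd $k$. If it is positive, then $d_k=0$. If it is negative, then $u_k=-\rho u^*(1)$. Both sequences increase strictly, because $|\gamma_k|$ increases, $m\ge0$ and $\dot m\le-c$:

$$\Gamma_{k+1}^\pm-\Gamma_k^\pm\ge(c|\gamma_k|-C/N)(t_k-t_{k+1})>0.$$

Also $\Gamma_0^+=-\Gamma_0^-$, since $m(1)=0$. So one parity has no defective nodes, and the other has the stated pattern.

The numbers $\gamma_kd_k$, $k\in T_N$, all have the same sign, and the number of other defective nodes is bounded. Thus (22) with $P=1$ gives $M\le C$. Since $|\gamma_k|\asymp\sqrt{(k+1)/N}$ on $T_N$, it follows that $n_N\le CN^{1/3}$.

Finally, the nodes with indices $k=2n_N+2$ and $k+1$ are not defective, so $\Gamma_k^+\ge0$ and $\Gamma_{k+1}^-\ge0$. At both nodes $|\gamma|m=O(N^{-5/3})$ and $q=q(1)+O(N^{-7/3})$. This gives the bound on $q(1)$. ∎

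We can now prove the convergence theorem.

**Theorem 1:** Suppose Assumptions 1-2 hold, and that either

(a) $\sigma(1)\ne0$, or

(b) $x_r(1)$ is free and $s=r-1$.

Then every sequence of optimal solutions of Problem $\mathrm B^N$ satisfies

$$|u^N(t)-\rho\hat u(t)|\le\frac C{1+N\Delta(t)}+\frac C{\sqrt N},\qquad -1\le t\le1. \tag{27}$$

In particular, it has Property U, and $\max_{I_\epsilon}|u^N-u^*|\le\delta_N+O(N^{-1/2})$.

*Proof:* We shall show that, for the union $V$ of small fixed neighborhoods $V_\pm$ of $\pm1$,

$$\sum_{t_k\notin V}(1+N\Delta(t_k))|d_k|\le C,\qquad \sum_{t_k\in V}|\gamma_kd_k|\le C/N. \tag{28}$$

The second bound implies $\sum_{t_k\in V}|d_k|\le CN^{-1/2}$. By (24),

$$|\phi_k(t)|\le\frac C{1+N|t-t_k|}\le C\,\frac{1+N\Delta(t_k)}{1+N\Delta(t)}.$$

Hence (27) follows from (28), (20) and Lemma 1(b).

*Case (b).* Lemma 7 gives the first bound in (28) and excludes defects near $-1$. Let $M_+=\sum_{T_N}|\gamma_kd_k|$. Then $W\le C/N+2M_+$ and $|\Sigma(\Pi)|\ge cM_+-C/N$. Now (23) gives $M_+\le C(1+M_+\log N)/N$, which proves the second bound.

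*Case (a).* Put

$$\eta=\max_j|q(\tau_j^N)|,\qquad \mathcal E=N\sum_k\gamma_k^2\Delta(t_k)|d_k|.$$

By Lemmas 4 and 5, $\eta\to0$ and $m\ge c\Delta-C(\eta^2+1/N)$ on $[-1,1]$. Since $|\gamma_k|\ge cN^{-1/2}$, we have $W\le CN^{-1/2}\mathcal E$. Separate the nodes with $\Delta>h$, and split the others at $N\Delta=1+\sqrt{\mathcal E}$. Using $\mathcal E\le CN^2$, we obtain

$$\sum_k\gamma_k^2|d_k|\le C(1+\sqrt{\mathcal E}),\qquad M\le C(1+\sqrt{\mathcal E}+N^{-1/2}\mathcal E).$$

If $N\eta$ exceeds a large constant, then (19) shows that the control alternates within $c\eta$ of some $\tau_j^N$. In that case $\mathcal E\ge c(N\eta)^2$. So in all cases $N\eta\le C(1+\sqrt{\mathcal E})$.

Multiply (18) by $Ng_k$ and sum over $k$. Apply (23) to $q_0$ and use $N|\kappa|\le C$. This gives

$$\begin{aligned}c\,\mathcal E&\le C(1+N\eta^2)\sum_k\gamma_k^2|d_k|+C(1+N\eta+M+W\log N)\\&\le C(1+\sqrt{\mathcal E})+o(1)\,\mathcal E.\end{aligned}$$

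Hence $\mathcal E$, $M$, $N\eta$ and $W\log N$ are bounded. This proves the first bound in (28). It also shows, by (23), that

$$|\Sigma(P)|\le C\|P\|/N\quad\text{if }P\in\mathcal P_{r-1}\text{ is divisible by }\Pi. \tag{29}$$

Near $\pm1$ we have $m\ge c$. By (18), every defective node in $V$ satisfies

$$|q(t_k)|\ge c|\gamma_k|\ge cN^{-1/2},\qquad \gamma_kq(t_k)d_k<0, \tag{30}$$

with constants that remain valid when $V$ is made smaller. There are three possibilities.

If $s\ge r$, then $\|q\|\le C(\eta+|\kappa|)\le C/N$. By (30), $V$ contains no defective node.

If $s=r-1$, then $q=\alpha\Pi+O(1/N)$ for some number $\alpha$. By (30), the nonzero numbers $\gamma_k\Pi(t_k)d_k$ with $t_k\in V$ all have the same sign. The nodes outside $V$ contribute $O(1/N)$ to $\Sigma(\Pi)$. So (29) gives the second bound in (28).

If $s\le r-2$, take $V_+$ so small that $|q(t_k)-q(1)|\le C(1-t_k)<c|\gamma_k|$ on it. By (30), the nonzero numbers $\gamma_kd_k$ with $t_k\in V_+$ then have the same sign. Apply (29) with $P=(1+t)\Pi$. Outside $V_+$ we have $|\gamma_kP(t_k)|\le C\gamma_k^2\Delta(t_k)$, so those nodes contribute at most $C\mathcal E/N$. This gives the required bound on $V_+$. The polynomial $(1-t)\Pi$ gives it on $V_-$. ∎

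## V. DIVERGENCE RESULTS

In this section $x_r(1)$ is free and $s\ge r$. Define the *residue* of the discrete control at the $j$-th switch by

$$a_j=\frac12\sum_{|t_k-\tau_j|\le h}(-1)^k(u_k-u_{k+1}).$$

A direct jump from one bound to the other has residue $\pm\rho$. By Lemma 7, the residues are bounded. Put

$$\beta_j=(1-\tau_j^2)^{1/4}\,\frac{g(x^*(\tau_j))}{g(x^*(1))},\qquad A_N=\sum_j\beta_ja_j.$$

**Theorem 2:** Suppose Assumptions 1-2 hold, $x_r(1)$ is free, and $s\ge r$. Consider any sequence of optimal solutions of Problem $\mathrm B^N$. For large $N$, the nodes in $[1-h,1]$ where $u_k\ne\rho u^*(1)$ are the first $n_N\ge0$ nodes of one parity, counted from $t=1$. At all of them, except possibly the last, $u_k=-\rho u^*(1)$. Their number satisfies

$$\frac{n_N^3}N=\frac9{32\pi}A_N^2+o(1). \tag{31}$$

Furthermore,

$$\sum_j\beta_ja_jP(\tau_j)=A_NP(1)+o(1)\quad\text{for each }P\in\mathcal P_{r-1}, \tag{32}$$

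$$\max_{[1-h,1]}|u^N|\ge c\log(1+n_N)-C. \tag{33}$$

*Proof:* The pattern was found in Lemma 7. We evaluate (21) up to $o(1)$. Write $P\hat v$ as an absolutely continuous function plus multiples of the $\chi_j$. By (20), (24) and $M\le C$, we have $\|v-\hat v\|_1\to0$. Hence the absolutely continuous part contributes $o(1)$, by (25) and (10).

Let $k$ be the last index with $t_k\ge\tau_j^N$. By Lemma 2, the $j$-th jump contributes

$$P(\tau_j)\,g(x^*(\tau_j))\,\frac{\gamma_k}2\,\rho\big(\hat u(t_k)-\hat u(t_{k+1})\big)+o(1)$$

to $\sum_i\gamma_iP(t_i)\hat v(t_i)$. The boundedly many defects near this switch contribute $P(\tau_j)g(x^*(\tau_j))|\gamma_k|\sum_i(-1)^id_i+o(1)$ to $\Sigma(P)$. Since $\sum_i(-1)^id_i=\frac12\sum_i(-1)^i(d_i-d_{i+1})$, the two contributions add up to

$$\sqrt\pi\,(1-\tau_j^2)^{1/4}g(x^*(\tau_j))\,P(\tau_j)\,a_j+o(1).$$

The nodes indexed by $T_N$ tend to $1$. Therefore (21) becomes

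$$P(1)\sum_{T_N}\gamma_kd_k+\sqrt\pi\sum_j\beta_ja_jP(\tau_j)=o(1).$$

Taking $P=1$ gives $\sum_{T_N}\gamma_kd_k=-\sqrt\pi A_N+o(1)$, and (32) follows. By Lemma 1(d), $|\gamma_k|\sim\pi\sqrt{k/N}$ when $k\to\infty$ and $k=o(N)$. The pattern of $T_N$ thus gives

$$\Big|\sum_{T_N}\gamma_kd_k\Big|=2\pi\sum_{i<n_N}\sqrt{2i/N}+o(1)=\frac{4\sqrt2\,\pi}3\,\frac{n_N^{3/2}}{\sqrt N}+o(1).$$

This proves (31).

For (33) we may assume that $n_N$ is large. Let $K=\max T_N$, and let $t$ maximize $|\omega|$ on $[t_{K+1},t_K]$. By (8), the terms $g_kd_k\phi_k(t)$ with $k\in T_N$ have the same sign. By Lemma 1(d), $|\phi_k(t)|\ge c/(K+1-k)$ for $K/2\le k\le K$. The sum of these terms therefore has modulus at least $c\log n_N$. All other terms in (20) are bounded. ∎

It remains to show that $A_N$ need not tend to zero. We call Problem B *linear* if $f,F,E$ are affine, $g$ is constant, and there is no terminal constraint. For such problems the residues are governed by the positions of the switches in the grid. Put

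$$\vartheta_j=\arccos\tau_j,\qquad \xi_j=(N+\tfrac12)\frac{\vartheta_j}\pi-\frac14,\qquad \Lambda_j=(\pi\sin\vartheta_j)^{3/2}\dot\sigma(\tau_j).$$

Let $k_j$ be an integer nearest to $\xi_j$, and set $y_j=\Lambda_j(-1)^{k_j}(k_j-\xi_j)$. As a function of $\xi_j$, this is a triangular wave with period $2$ and amplitude $|\Lambda_j|/2$.

**Lemma 8:** In Theorem 2, suppose Problem B is linear. Take a subsequence along which $Nq$, $A_N$, $a_j$ and $y_j$ converge, and denote the limits by $Q$, $A$, $a_j$ and $y_j$. Then $Q\in\mathcal P_{r-1}$, $Q(1)=0$, and

$$Q(\tau_j)>y_j\ \Rightarrow\ a_j\le-1,\qquad Q(\tau_j)<y_j\ \Rightarrow\ a_j\ge1, \tag{34}$$

$$Q(\tau_j)>-|\Lambda_j|/2\ \Rightarrow\ a_j\le1,\qquad Q(\tau_j)<|\Lambda_j|/2\ \Rightarrow\ a_j\ge-1. \tag{35}$$

*Proof:* The first two assertions follow from (13) and Lemma 7. In the notation of Lemma 4,

$$b_i=\partial_iF+\partial_if\cdot\big(\mathcal I_N\sigma_N+\mathcal I_N(\ell q)\big).$$

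Hence $N(p-p^*)$ solves a linear system with constant coefficients and zero terminal values. The forcing is a constant vector times

$$N(\mathcal I_N\sigma_N-\sigma_N)+N\mathcal I_N(\ell q).$$

The first term tends to zero in $L^2$. To see this, apply Lemma 1(b) to $\sigma_N-P$, where $P$ is a fixed polynomial close to $\sigma$ in $H^1$. The second term is bounded in $L^2$ and tends weakly to zero. It follows that $N\|\sigma_N-\sigma\|\to0$.

For bounded $k-k_j$, Lemma 1(e) now gives

$$N\gamma_k\lambda_k=Q(\tau_j)-\Lambda_j(-1)^k(k-\xi_j)+o(1). \tag{36}$$

Pass to a further subsequence along which $(-1)^ku_k$, with $k=k_j+i$, has a limit $z_i\in[-1,1]$ for each integer $i$. By Lemma 7, $z_i+z_{-i}=0$ for all large $i$, and

$$a_j=z_0+\sum_{i\ge1}(z_i+z_{-i}).$$

By (12), $z_i=-1$ whenever the right side of (36) has a positive limit point. For $k=k_j\pm i$ with $i\ge1$, the two numbers $\Lambda_j(-1)^k(k-\xi_j)$ approach $(-1)^iy_j\pm i|\Lambda_j|$ in some order. The smaller of these is at most $-|\Lambda_j|/2$.

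Thus $Q(\tau_j)>-|\Lambda_j|/2$ implies $z_i+z_{-i}\le0$ for all $i\ge1$, so that $a_j\le z_0\le1$. If $Q(\tau_j)>y_j$, the same inequality holds and $z_0=-1$. The other two implications are symmetric. ∎

**Theorem 3:** Suppose Problem B is linear, Assumptions 1-2 hold, $x_r(1)$ is free, and $s\ge r$. Assume that $\pi,\vartheta_1,\dots,\vartheta_s$ are linearly independent over the rationals. Then, for every sequence of discrete optimal solutions,

$$n_N\ge cN^{1/3},\qquad \max_{[1-h,1]}|u^N|\ge c\log N$$

for all $N$ in a set of positive density. If $s=r$, this set can be taken to have density one. In particular, Property U fails.

*Proof:* By Theorem 2, it suffices to bound $|A_N|$ from below. By Weyl's theorem, $(y_1,\dots,y_s)$ is equidistributed in the box $\prod_j[-|\Lambda_j|/2,|\Lambda_j|/2]$. Fix $0<y<\min_j|\Lambda_j|/2$. The set of $N$ with $|y_j-y|<\epsilon$ for all $j$ has positive density.

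Take any limit as in Lemma 8 along this set. Apply (32) with $P=Q-y$ and use (34):

$$-Ay=\sum_j\beta_ja_jP(\tau_j)\le-\sum_j\beta_j|P(\tau_j)|+C\epsilon.$$

Since $s\ge r$, the last sum is at least $c|P(1)|=cy$. For small $\epsilon$ we obtain $A\ge c/2$.

Now let $s=r$, and let $l_j$ be the Lagrange basis for $\tau_1,\dots,\tau_s$. For any limit, (32) gives $\beta_ja_j=Al_j(1)$. Put $A_*=\min_j\beta_j/|l_j(1)|$. If $|A|<A_*$, then $|a_j|<1$ for all $j$. By (34), $Q(\tau_j)=y_j$ for all $j$, so $\sum_jl_j(1)y_j=Q(1)=0$.

Hence, for each $\epsilon>0$, all but finitely many $N$ with $|A_N|<A_*/2$ satisfy $|\sum_jl_j(1)y_j|<\epsilon$. By equidistribution, these $N$ have density zero. ∎

**Remark 2:** Consider minimizing $x_1(1)$ for the oscillator $\ddot x_1=-\Omega^2x_1+u$. Here $r=2$ and $\sigma=\Omega^{-1}\sin\Omega(1-t)$. For $\pi/2<\Omega<\pi$ there is one switch, and Property U holds by Theorem 1. For $\Omega>\pi$ there are at least two switches, and Property U fails for all but countably many $\Omega$ by Theorem 3. Indeed, the functions $\arccos(1-jz)$ have distinct singularities $z=2/j$, so a nontrivial rational relation between them and $\pi$ holds only at isolated values of $z=\pi/\Omega$. Thus $s\ge r$ cannot be weakened to $s\ge r-1$ in Theorem 3.

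**Remark 3:** We have bounded $A_N$ away from zero only for linear problems. The case $\sigma(1)=0$ is treated only when $x_r(1)$ is free and $s\ge r-1$. State constraints and singular arcs are not covered.

We close with a problem for which the layer can be computed asymptotically along the whole sequence. With $\Omega=4\pi/3$, consider

$$\begin{aligned}\text{Min.}\quad&J=x_1(1)+\frac\Omega{\sqrt3}\int_{-1}^1x_1\,dt\\ \text{s.t.}\quad&\dot x_1=x_2,\quad \dot x_2=-\Omega^2x_1+u,\quad x(-1)=0,\quad |u|\le1.\end{aligned} \tag{37}$$

Here $J=\int\sigma u$, where

$$\sigma(t)=\frac{1+2\cos\Omega(t-\frac12)}{\sqrt3\,\Omega}.$$

The zeros of $\sigma$ in $[-1,1]$ are $\tau_1=-\frac12$, $\tau_2=0$ and $1$, and $|\dot\sigma|=1$ at each of them. The unique optimal control equals $+1$ on $(-\frac12,0)$ and $-1$ elsewhere. Assumptions 1-2 hold, and so do Assumptions 1-2 of [13].

**Theorem 4:** For problem (37), any tolerances $\delta_N\ge0$ tending to zero, and any sequence of discrete optimal solutions,

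$$n_N\sim\Big(\frac N{32\pi}\Big)^{1/3},\qquad \max_{[1-h,1]}|u^N|\ge c\log N\quad\text{for all large }N.$$

Although $u^*=-1$ on $(0,1]$, the discrete control equals $1+\delta_N$ at $n_N-1$ or more nodes within $O(N^{-4/3})$ of $t=1$.

*Proof:* We have $\xi_1=(8N+1)/12$ and $\xi_2=N/2$, and $|\Lambda_1|<|\Lambda_2|$. The distance from $\xi_1$ to the integers is $\frac1{12}$, $\frac14$ or $\frac5{12}$. Every limit in Lemma 8 therefore satisfies

$$0<|y_1|<|\Lambda_2|/2,\qquad |y_2|\in\{0,|\Lambda_2|/2\}.$$

Also $Q(t)=Q(0)(1-t)$, $\ \beta_1=(3/4)^{1/4}$ and $\beta_2=1$. Taking $P=1+2t$ and $P=1-t$ in (32) gives

$$a_2=3A,\qquad a_2=-\tfrac32\beta_1a_1,\qquad\text{where }\tfrac32\beta_1>1.$$

Suppose $Q(0)\ge|\Lambda_2|/2$. Then $Q(\tau_1)>y_1$, so $a_1\le-1$ by (34). This gives $a_2>1$, contrary to (35). The case $Q(0)\le-|\Lambda_2|/2$ is excluded in the same way.

Hence $|Q(0)|<|\Lambda_2|/2$, and (35) gives $|a_2|\le1$. It follows that $|a_1|<1$, so $Q(\tau_1)=y_1\ne0$ by (34). Thus $0<|Q(0)|<|\Lambda_2|/2$, and in particular $Q(0)\ne y_2$. Now (34) gives $|a_2|\ge1$.

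Every limit therefore has $|a_2|=1$, so $|A_N|\to\frac13$. The assertions follow from Theorem 2. ∎

For problem (37) the states and the costs converge, but no subsequence of discrete optimal solutions satisfies Assumption 3 of [13]. The uniform convergence of the nodal controls on $I_\epsilon$, obtained under that assumption in [13, Theorem 3], also fails. The assumption therefore cannot be dropped from that theorem in general, while for the problems of Theorem 1 it holds automatically.

## REFERENCES

[1] G. Abadia-Doyle, W. W. Hager and A. V. Rao, Integral form of Legendre-Gauss-Lobatto collocation for optimal control, arXiv:2506.13938, 2025.

[2] Y. M. Agamawi, W. W. Hager and A. V. Rao, Mesh refinement method for solving bang-bang optimal control problems using direct collocation, arXiv:1905.11895, 2019.

[3] W. Alt, U. Felgenhauer and M. Seydenschwanz, Euler discretization for a class of nonlinear optimal control problems with control appearing linearly, *Comput. Optim. Appl.*, Vol. 69, pp. 825-856, 2018.

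[4] C. Bernardi and Y. Maday, Polynomial interpolation results in Sobolev spaces, *J. Comput. Appl. Math.*, Vol. 43, pp. 53-80, 1992.

[5] C. Canuto, M. Y. Hussaini, A. Quarteroni and T. A. Zang, *Spectral Methods in Fluid Dynamics*, Springer-Verlag, 1988.

[6] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer-Verlag, 1993.

[7] G. Elnagar, M. A. Kazemi and M. Razzaghi, The pseudospectral Legendre method for discretizing optimal control problems, *IEEE Trans. Automat. Contr.*, Vol. 40, pp. 1793-1796, 1995.

[8] L. Fejér, Bestimmung derjenigen Abszissen eines Intervalles, für welche die Quadratsumme der Grundfunktionen der Lagrangeschen Interpolation im Intervalle ein möglichst kleines Maximum besitzt, *Ann. Scuola Norm. Sup. Pisa* (2), Vol. 1, pp. 263-276, 1932.

[9] D. Garg, M. Patterson, W. W. Hager, A. V. Rao, D. A. Benson and G. T. Huntington, A unified framework for the numerical solution of optimal control problems using pseudospectral methods, *Automatica*, Vol. 46, pp. 1843-1851, 2010.

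[10] Q. Gong, W. Kang and I. M. Ross, A pseudospectral method for the optimal control of constrained feedback linearizable systems, *IEEE Trans. Automat. Contr.*, Vol. 51, pp. 1115-1129, 2006.

[11] W. W. Hager, J. Liu, S. Mohapatra, A. V. Rao and X.-S. Wang, Convergence rate for a Gauss collocation method applied to constrained optimal control, *SIAM J. Control Optim.*, Vol. 56, pp. 1386-1411, 2018.

[12] W. Kang, On the rate of convergence for the pseudospectral optimal control of feedback linearizable systems, arXiv:0904.0833, 2009.

[13] W. Kang, Q. Gong and I. M. Ross, Convergence of pseudospectral methods for a class of discontinuous optimal control, *Proc. 44th IEEE Conference on Decision and Control and European Control Conference*, Seville, 2005.

[14] I. M. Ross and F. Fahroo, Pseudospectral knotting methods for solving optimal control problems, *J. Guidance, Control and Dynamics*, Vol. 27, pp. 397-405, 2004.

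[15] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

[16] Y. Zou and F. Jiang, Re-examining the Legendre-Gauss-Lobatto pseudospectral methods for optimal control, arXiv:2507.01660, 2025.
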